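\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{The Optimal Relative Variance of Value-at-Risk Constraints\\ under Dense Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging $N$ episodes estimates a small violation probability $p$ with relative
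variance about $1/(pN)$. This has been used to justify replacing Value-at-Risk
(VaR) constraints by the conservative Cantelli constraint. We determine how far
the rate can be improved in a finite, terminating Markov decision process under
a fixed stationary policy. Suppose that each transition used by a violating
episode appears in a random episode with probability at least $f>p$, and let
$\Lambda=3+\log(f/p)$. We prove that an unbiased estimator has relative variance
at most $(1+\eta)\Lambda^2/(fN)$ once $fN$ exceeds an $\eta$-dependent multiple
of $\Lambda^2+\log(|\cS|/f)$, where $\cS$ is the state space. The variance bound
involves neither the number of states nor the horizon. A two-state example shows
that no unbiased estimator improves its leading constant as $p/f\to0$. The bound
extends, with conditional moment factors, to Conditional VaR statistics and
policy gradients. Finally, if all transitions appear with probability at least
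$f$, a batch whose size does not depend on the violation threshold $\varepsilon$
suffices to certify the VaR constraint, at the price of an arbitrarily small
power of $\varepsilon$.
\end{abstract}

\section{Introduction}

In safe \emph{Reinforcement Learning (RL)}, a \emph{Value-at-Risk (VaR)}
constraint asks that the cost of an episode exceed a limit $\ell$ with
probability $p\le\varepsilon$. Checking it is statistically awkward: the safer
the policy, the fewer violations there are to learn from.

\citet{canary} quantify this difficulty. For averages over $N$ episodes, they
obtain relative variance $\Theta(1/(pN))$ for the violation indicator and
$\Theta(1/(\varepsilon N))$ for \emph{Conditional Value-at-Risk (CVaR)}. Their
method, Canary, constrains two moments through Cantelli's inequality. Its rate
is $\Theta(1/(f_CN))$, where $f_C$ is the probability of incurring any cost.
When costs are dense, they conclude, only the Cantelli constraint among the
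three stays stable as $\varepsilon\to0$, and this compensates for its
conservatism.

Those rates describe one estimator, which treats each episode as indivisible.
A rare violation, however, is often a long sequence of ordinary transitions,
each of which has been observed many times. Such transitions can be
\emph{stitched} into violating episodes that were never observed. We ask how
much this can gain in the worst case. The answer depends on the least probability
$f$ with which a transition of a violating episode appears in a random episode.
For finite terminating models and a fixed stationary policy, our contributions
are:
\begin{itemize}[nosep]
\item We bound the relative variance of an unbiased estimator of $p<f$ by
$(1+\eta)(3+\log(f/p))^2/(fN)$. The number of states enters only through a
logarithm in the required batch size. The bound extends to every statistic
supported on the violation event, with conditional moment factors
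(Theorem~\ref{th:upper}).
\item We show that no unbiased estimator has worst-case relative variance below
$\log^2(f/p)/(fN)$. The rate and the leading constant are therefore optimal as
$p/f\to0$ (Theorem~\ref{th:lower}).
\item When all transitions have frequency at least $f$, we show that one batch
of fixed size certifies the VaR constraint at all thresholds, tightening
$\varepsilon$ only by a small power (Corollary~\ref{cor:cert}). On our example,
the Cantelli constraint tightens it to $\exp(-\Omega(\sqrt{f/\varepsilon}))$
(Section~\ref{sec:conservatism}).
\end{itemize}

\section{Related Work}

\paragraph{Tail risk constraints.}
\citet{chow} and \citet{tamar} give policy gradient methods for VaR and CVaR.
Our starting point is Proposition~5.5 of \citet{canary}. We do not dispute it,
since it concerns sample averages. More recently, \citet{luyi} study the sample
complexity of chance-constrained MDPs with a generative model and an additive
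safety margin, and \citet{bourigault} study how to allocate samples across
states for CVaR evaluation. We consider relative error from on-policy episodes.

\paragraph{Stitching.}
The estimators below are known. \citet{grunewalder} study the unbiased
estimator obtained by conditioning on transition counts. \citet{cheikhi}
characterize the asymptotic gain of temporal difference (TD) learning over Monte
Carlo for expected returns. The closest work is that of \citet{cheng}, who show
that least-squares TD can be exponentially better than Monte Carlo for rare
events. They sample short trajectories from a restart distribution and bound the
asymptotic relative variance of a value function by a sum over pairs of states,
which is $O(|\cS|^3)$ under structural assumptions. Our sampling model is
different, so neither result implies the other. Our bound has no sum over states,
covers arbitrary path statistics, holds at finite batch size, and has the optimal
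leading constant.

\paragraph{Rare events from data.}
\citet{huang} show that tail probabilities of i.i.d.\ sums need far less input
data for light tails than for heavy tails. \citet{ahn} obtain sample size
$O(\log^2(1/p))$ for exponential, Pareto and Gaussian families. Our lower bound is the geometric
version of this parametric calculation. What is new is that no finite chain,
however many parameters it has, is harder to leading order.

\paragraph{Techniques.}
Lemmas~\ref{lem:one} and~\ref{lem:k} are Markov chain analogues of the level-one
and level-$k$ inequalities of Boolean analysis \citep{odonnell}. The potential in
the first proof is a limiting form of the Bellman function of \citet{slavin} for
the John--Nirenberg inequality. The second uses a stopping argument of
\citet{garsia}. We also use the decomposition of \citet{hoeffding} and the
last-exit argument for Eulerian circuits \citep{best}. We prove the forms that
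we need.

\section{Preliminaries}

\subsection{Episodes}

A finite constrained MDP (CMDP) and a stationary policy $\pi_\theta$ define a
Markov chain with states $\cS$, a start state $s_0$ and a terminal state
$\dagger\notin\cS$. A \emph{transition} $z$ records a source $z^-\in\cS$, an
action, a cost and a target $z^+\in\cS\cup\{\dagger\}$. It has probability
$P(z)>0$ given its source. The set $\cZ$ of transitions is finite. We assume that
every state is reachable from $s_0$ and can reach $\dagger$. A random initial
state is modeled by an extra start state.

An \emph{episode} is a path $\tau=(z_1,\dots,z_T)$ from $s_0$ to $\dagger$, and
$C(\tau)$ is its cost return, discounted or not. The length $T$ has exponential
tails. We write $s_t=z_t^+$, with $s_t=\dagger$ for $t\ge T$, and $\cF_t$ for the
history of the first $t$ transitions.

Let $\nu_z(\tau)$ count the uses of $z$, and put
\[
n(z)=\E\nu_z,\qquad h(z)=\Prob(\nu_z>0),\qquad g(z)=n(z)/h(z).
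\]
We call $h(z)$ the \emph{frequency} of $z$. Define $\nu_s,n(s),h(s),g(s)$ in the
same way for visits to $s$, so that $n(z)=n(z^-)P(z)$. By the Markov property,
each count, given that it is positive, is geometric on $\{1,2,\dots\}$ with mean
$g$. From any starting state, the expected number of visits to $s$ is at most
$g(s)$.

\subsection{Tail Statistics}

Let $X(\tau)$ be a known vector-valued statistic that vanishes outside a set
$\cE$ of episodes. Write $p=\Prob(\cE)$ and assume $\E X\ne0$. The main examples
have $\cE=\{C>\ell\}$:
\begin{equation}\label{eq:four}
\one\{C>\ell\},\qquad (C-\ell)^+,\qquad
\mathrm{sc}\cdot\one\{C>\ell\},\qquad \mathrm{sc}\cdot(C-\ell)^+,
\end{equation}
where $\mathrm{sc}(\tau)$ is the sum of the scores $\nabla_\theta\log\pi_\theta$
along $\tau$. These are the sampled parts of the VaR constraint, the CVaR
constraint and their policy gradients. For CVaR, $\ell$ stands for the quantile,
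which is held fixed as in \citet{canary}.

The \emph{relative variance} of an estimator $Y$ of $\E X$ is
$\kappa^2[Y]=\Var(Y)/|\E X|^2$, where $\Var(Y)=\E|Y-\E Y|^2$ and $|\cdot|$ is the
Euclidean norm. A known offset in the constraint rescales $\kappa^2$ equally for
all estimators, so we omit it. Define
\[
K=\frac{\E[|X|^2\mid\cE]}{|\E[X\mid\cE]|^2},\qquad
K_4=\frac{\E[|X|^4\mid\cE]^{1/2}}{|\E[X\mid\cE]|^2}.
\]
Then $1\le K\le K_4$, and both equal one for the indicator. Assumption~5.2 of
\citet{canary} is that $K$ is bounded. The average of $X$ over $N$ independent
episodes has $\kappa^2=(K/p-1)/N$.

\subsection{Dense Events}

\begin{definition}
For $0<f\le1$, a nonempty set $\cE$ of episodes is \emph{$f$-dense} if
$h(z)\ge f$ for every transition $z$ of every episode in $\cE$. We then write
\[
\Lambda=3+\log_+(f/p),\qquad \log_+=\max(\log,0).
\]
\end{definition}

For a fixed model and policy, all events are $f$-dense with $f=\min_zh(z)>0$,
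which depends on neither $\ell$ nor $\varepsilon$.

Density of transitions is stronger than the density of costs used by
\citet{canary}. With non-negative costs and $\ell\ge0$, a violating episode
contains a costly transition, so $f\le f_C=\Prob(C>0)$. A stronger condition is
unavoidable. In a one-step problem with costs $\ell/2$ and $2\ell$, where
$\ell>0$, we have $f_C=1$. Yet the data are Bernoulli trials, for which
$(1-p)/(pN)$ is optimal among unbiased estimators.

\section{Method}

\subsection{Stitched Estimators}

Given independent episodes $\tau_1,\dots,\tau_N$, let $U_z=\sum_i\nu_z(\tau_i)$
and $U_s=\sum_i\nu_s(\tau_i)$. The \emph{unbiased stitched estimator} is
\begin{equation}\label{eq:rb}
\widetilde X=\E[X(\tau_1)\mid U],\qquad U=(U_z)_{z\in\cZ}.
\end{equation}
A batch has probability $\prod_zP(z)^{U_z}$, so all batches with the same counts
are equally likely. Thus $\widetilde X$ averages $X(\tau_1)$ over all ways of
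reassembling the observed transitions into $N$ episodes. It requires no knowledge
of $P$ or $f$. It is also the conditional expectation of the sample average, so
its variance is never larger.

The \emph{plug-in estimator} $\widehat X$ is the expectation of $X$ under the
episode law $\widehat\Prob$ of the kernel $\widehat P(z)=U_z/U_{z^-}$. For
undiscounted non-negative integer costs, $\widehat\Prob(C>\ell)$ solves a linear
system on pairs of a state and an accumulated cost, the augmentation that Canary
already uses.

\subsection{Martingales on a Rare Event}

Call $\psi:\cZ\to\mathbb R$ \emph{centered} if $\sum_{z^-=s}P(z)\psi(z)=0$ for
every $s$. Put
\[
\|\psi\|^2=\sum_zn(z)\psi(z)^2,\qquad G_\psi(\tau)=\sum_{t=1}^T\psi(z_t).
\]
The partial sums form a martingale, and $\E G_\psi^2=\|\psi\|^2$. Perturbing $P$
to $P(1+\psi)$ changes $\E X$ by $\E[XG_\psi]$ to first order. We therefore need
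to know how large $G_\psi$ can be on $\cE$. An arbitrary variable of unit
variance can have size about $p^{-1/2}$ there. On a dense event, $G_\psi$ cannot.

\begin{lemma}[Level one]\label{lem:one}
Let $\cE$ be $f$-dense and let $\psi$ be centered with $\|\psi\|^2\le f$. Then
\[
\E[G_\psi^2\mid\cE]\le\Lambda^2,\qquad
\Prob(G_\psi>\Lambda+y\mid\cE)\le e^{-y}\quad(y\ge0).
\]
\end{lemma}

For each $s$, choose a $\|\cdot\|$-orthonormal basis
$(\phi_\alpha)_{\alpha\in B_s}$ of the centered functions supported on the
transitions leaving $s$. For scalar $X$ vanishing outside an $f$-dense event,
Cauchy--Schwarz and Lemma~\ref{lem:one} give
\begin{equation}\label{eq:dual}
\sum_\alpha\big|\E[XG_{\phi_\alpha}]\big|^2
=\sup_{\|\psi\|\le1}\big|\E[XG_\psi]\big|^2
\le\frac{p\Lambda^2}{f}\,\E|X|^2 ,
\end{equation}
where the supremum is over centered $\psi$. The inequality between the outer
terms extends to vectors by summing over coordinates.

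Finite batches require the higher-order terms as well. Let
$\cS_f=\{s:h(s)\ge f\}$ and $B=\bigcup_{s\in\cS_f}B_s$. For a tensor
$a\in\mathbb R^{B^k}$, define
\begin{equation}\label{eq:iterated}
I^k(a)=\sum_{1\le t_1<\dots<t_k\le T}\ \sum_{\alpha\in B^k}
a_\alpha\prod_{i=1}^k\phi_{\alpha_i}(z_{t_i}).
\end{equation}

\begin{lemma}[Level $k$]\label{lem:k}
If $\cE$ is $f$-dense, then for every $k\ge1$ and every $a$,
\[
\E[I^k(a)^2\mid\cE]\le\left(\frac{44(\Lambda+2k)^2}{k^2f}\right)^k|a|^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:method}.

\section{Relative Variance Scaling}

The proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}[Relative variance of stitching]\label{th:upper}
There is an absolute constant $C_0$ with the following property. Let $X$ vanish
outside an $f$-dense event, with $K_4<\infty$, and let $0<\eta\le1$. If
\begin{equation}\label{eq:batch}
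fN\ge\frac{C_0}{\eta^2}\left(\Lambda^2+\log\frac{|\cS|}{\eta f}\right),
\end{equation}
then the unbiased estimator \eqref{eq:rb} satisfies
\[
\boxed{\ \kappa^2[\widetilde X]\le(K+\eta K_4)\,\frac{\Lambda^2}{fN}.\ }
\]
\end{theorem}

For all four statistics in \eqref{eq:four}, the factor $1/p$ thus becomes
$\Lambda^2/f$. This is smaller whenever $f/p\ge50$. At $f=0.1$ and $p=10^{-9}$,
it is below $4600$. Condition \eqref{eq:batch} permits $pN\to0$, so the theorem
applies to batches that typically contain no violation at all.

The plug-in estimator obeys the same bound asymptotically. In this limit we can
also drop the density assumption, replacing $1/f$ by an average over the episodes
in $\cE$.

\begin{proposition}[Plug-in estimator]\label{prop:plugin}
Let $X$ vanish outside $\cE$, with $|X|$ bounded by a polynomial in $T$. As
$N\to\infty$, $\sqrt N(\widehat X-\E X)/|\E X|$ converges in law to a centered
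Gaussian vector. Its total variance $V$ satisfies:
\begin{enumerate}[label=(\roman*),nosep]
\item $V\le K\Lambda^2/f$ if $\cE$ is $f$-dense;
\item $V\le2(5+\log(1/p))^2\,\E[1/F\mid\cE]$ if $X=\one_\cE$, for any $\cE$,
where $F(\tau)=\min_th(z_t)$.
\end{enumerate}
\end{proposition}

Stability in the sense of \citet{canary} concerns the limit $\varepsilon\to0$,
and \eqref{eq:batch} eventually fails in that limit if $N$ is fixed. On the
logarithmic scale, however, a fixed batch is enough for all events at once.

\begin{theorem}[Fixed batch]\label{th:fixed}
Suppose that $h(z)\ge f$ for all $d=|\cZ|$ transitions. Let $0<\delta<1$ and
assume
\[
\Delta:=\sqrt{\frac{6d\log(3d/\delta)}{fN}}\le\frac12 .
\]
With probability at least $1-\delta$, every nonempty set $\cE$ of episodes
satisfies
\[
\big|\log\widehat\Prob(\cE)-\log\Prob(\cE)\big|
\le2\Delta\left(3+\log_+\frac f{\Prob(\cE)}\right).
\]
\end{theorem}

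In particular, $\log p$ is estimated with relative error at most $8\Delta$,
uniformly over $0<p\le1/e$.

\begin{corollary}[VaR certificate]\label{cor:cert}
In the setting of Theorem~\ref{th:fixed}, let $\Delta\le1/4$. Accept the policy
at $(\ell,\varepsilon)$ if
$\widehat\Prob(C>\ell)\le e^{-6\Delta}\varepsilon^{1+2\Delta}$. With probability
at least $1-\delta$, simultaneously for all $\ell$ and all
$\varepsilon\in(0,1)$,
\[
\Prob(C>\ell)\le e^{-24\Delta}\varepsilon^{1+8\Delta}
\quad\Longrightarrow\quad\text{accept}\quad\Longrightarrow\quad
\Prob(C>\ell)\le\varepsilon .
\]
\end{corollary}

\section{Results on a Two-State CMDP}

The \emph{ice patch} has two non-terminal states. At the start, the policy steps
onto the ice with probability $b=1/(1+e^{-\theta})$ and otherwise ends the
episode. On the ice, the agent slips with unknown probability $\lambda=e^{-u}$,
paying cost one and staying on the ice. Otherwise the episode ends. No other
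transition has a cost, and costs are undiscounted.

Slipping has frequency $b\lambda=f_C$. Entering and leaving the ice have frequency
$b$. For an integer $\ell\ge1$, the violation event is therefore $f_C$-dense, so
the two notions of density agree. Its probability is
\begin{equation}\label{eq:ice}
p=b\lambda^{\ell+1}=f_Ce^{-u\ell}.
\end{equation}

\subsection{Lower Bounds}

\begin{theorem}[Optimality]\label{th:lower}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Let $0<p<f<1$ and $c<1$. There is an ice patch whose violation event is
$f$-dense and has probability $p$, with the following property. For every $N$
and each statistic in \eqref{eq:four}, every estimator that is unbiased for all
slip probabilities has
\[
\kappa^2\ge c\,\frac{\log^2(f/p)}{fN}.
\]
\item Let $0<\varepsilon<f\le1/3$ and $N\ge1/f$. For every estimator $\hat p$,
biased or not, there is an ice patch with all frequencies at least $f$ and with
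$p\le\varepsilon$ on which
\[
\Prob\left(|\log\hat p-\log p|\ge\frac{\log(f/p)}{6\sqrt{fN}}\right)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:lower} for the proof. Part (i) matches
Theorem~\ref{th:upper}. Suppose that $p/f\to0$ and
$fN/(\Lambda^2+\log(|\cS|/f))\to\infty$, with $f<1$. Over chains with at most
$|\cS|\ge2$ states and $f$-dense violation events, the least worst-case relative
variance of an unbiased estimator of $p$ is then
\[
(1+o(1))\,\frac{\log^2(f/p)}{fN}.
\]
Part (ii) shows that the dependence of Theorem~\ref{th:fixed} on $p$, $f$ and $N$
has the right order. We make no such claim for its dependence on $d$.

\subsection{Comparison of Conservatism}\label{sec:conservatism}

The Cantelli constraint requires $\ell\ge\mu+\sqrt\beta\,\sigma$, where $\mu$ and
$\sigma^2$ are the mean and variance of $C$ and $\beta=1/\varepsilon-1$. On the
ice patch, $C$ is geometric given $C>0$. For $u\le1$ this gives
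\[
\sigma^2\ge f_C\Var(C\mid C>0)=\frac{f_C}{4\sinh^2(u/2)}\ge\frac{0.81f_C}{u^2}.
\]
By \eqref{eq:ice}, even with exact moments, the Cantelli constraint accepts only
if
\[
p\le f_C\exp\big(-0.9\sqrt{\beta f_C}\big).
\]
On the same fixed model, with a batch size independent of $\varepsilon$,
Corollary~\ref{cor:cert} accepts as soon as
$p\le e^{-24\Delta}\varepsilon^{1+8\Delta}$. The smallest cost limit it certifies
is of order $\log(1/\varepsilon)$, as is the true VaR. For the Cantelli
constraint it is of order $\varepsilon^{-1/2}$.

\section{Conclusion}

When violations are composed of frequent transitions, the $1/p$ growth in
relative variance comes from averaging whole episodes. Stitching reduces it to
$\log^2(f/p)/f$ to leading order, and no unbiased estimator does better in the
worst case. Tail statistics therefore remain unstable in the strict sense of
\citet{canary}, but only by a squared logarithm.

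\paragraph{Limitations.}
The results concern evaluation of a fixed stationary policy in a finite model.
They give no guarantee for training or function approximation, and we report no
experiments. The frequency $f$ can be small in large models, including those
whose state must contain the time or the accumulated cost. The constant $C_0$ is
not optimized. We give no efficient algorithm for $\widetilde X$, and our
finite-batch guarantee for the plug-in estimator depends on $d$.

\begin{thebibliography}{99}
\bibitem[Ahn et~al.(2025)]{ahn}
D.~Ahn, S.~Juneja, T.~Pagare and S.~Samudra. Data-driven estimation of tail
probabilities under varying distributional assumptions. \emph{Winter Simulation
Conference}, 2025.
\bibitem[Bourigault et~al.(2026)]{bourigault}
P.~Bourigault, X.~Ji, M.~Zimmer, R.~Tutunov and H.~Bou-Ammar. Tail-influence
sampling for CVaR policy evaluation. arXiv:2609.38096, 2026.
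\bibitem[Chapman and Robbins(1951)]{chapman}
D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity
assumptions. \emph{Annals of Mathematical Statistics}, 22, 1951.
\bibitem[Cheikhi and Russo(2023)]{cheikhi}
D.~Cheikhi and D.~Russo. On the statistical benefits of temporal difference
learning. \emph{ICML}, 2023. arXiv:2301.13289.
\bibitem[Cheng and Weare(2024)]{cheng}
X.~Cheng and J.~Weare. The surprising efficiency of temporal difference learning
for rare event prediction. \emph{NeurIPS}, 2024. arXiv:2405.17638.
\bibitem[Chow et~al.(2017)]{chow}
Y.~Chow, M.~Ghavamzadeh, L.~Janson and M.~Pavone. Risk-constrained reinforcement
learning with percentile risk criteria. \emph{JMLR}, 18, 2017.
\bibitem[Garsia(1973)]{garsia}
A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}.
Benjamin, 1973.
\bibitem[Gr\"unew\"alder and Obermayer(2011)]{grunewalder}
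S.~Gr\"unew\"alder and K.~Obermayer. The optimal unbiased value estimator and its
relation to LSTD, TD and MC. \emph{Machine Learning}, 83, 2011.
\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19, 1948.
\bibitem[Huang et~al.(2024)]{huang}
Z.~Huang, H.~Lam and Z.~Liu. Propagation of input tail uncertainty in rare-event
estimation: a light versus heavy tail dichotomy. arXiv:2401.00172, 2024.
\bibitem[Lu and Yi(2026)]{luyi}
C.~Lu and H.~Yi. Learning chance-constrained MDPs with Bellman distributional
certificates. arXiv:2609.30856, 2026.
\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press,
2014.
\bibitem[Slavin and Vasyunin(2011)]{slavin}
L.~Slavin and V.~Vasyunin. Sharp results in the integral-form John--Nirenberg
inequality. \emph{Transactions of the AMS}, 363, 2011.
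\bibitem[Tamar et~al.(2015)]{tamar}
A.~Tamar, Y.~Glassner and S.~Mannor. Optimizing the CVaR via sampling.
\emph{AAAI}, 2015.
\bibitem[Tangri and Calliess(2026)]{canary}
R.~Tangri and J.-P. Calliess. Cantelli constrained policy optimization.
arXiv:2601.22993, 2026.
\bibitem[van Aardenne-Ehrenfest and de~Bruijn(1951)]{best}
T.~van Aardenne-Ehrenfest and N.~G. de~Bruijn. Circuits and trees in oriented
linear graphs. \emph{Simon Stevin}, 28, 1951.
\end{thebibliography}

\appendix

\section{Method Proofs}\label{app:method}

Let $D=\{z:h(z)\ge f\}$. Episodes in $\cE$ use only transitions in $D$. The set
$\cS_f$ contains $s_0$ and every non-terminal endpoint of a transition in $D$.

\subsection{Proof of Lemma~\ref{lem:one}}

\paragraph{Remaining variance.}
Let $v(s)$ be the expectation of $\sum_t\psi(z_t)^2$ for the chain started at
$s$, with $v(\dagger)=0$. Then
\[
v(s)=\sum_{z^-=s}P(z)\big(\psi(z)^2+v(z^+)\big),\qquad v(s_0)=\|\psi\|^2\le f.
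\]
The Markov property at the first visit to $s$ gives $h(s)v(s)\le v(s_0)$. At the
first use of $z$ it gives $h(z)(\psi(z)^2+v(z^+))\le v(s_0)$. Hence
\begin{equation}\label{eq:bmo}
v(s)\le1\quad(s\in\cS_f),\qquad \psi(z)^2+v(z^+)\le1\quad(z\in D).
\end{equation}
On $\cS_f\cup\{\dagger\}$ define $w=\sqrt{1-v}$ and the potential
$\Phi=(1-w)e^w=ve^w/(1+w)$. Since $0\le w\le1$,
\begin{equation}\label{eq:pot}
v\le\Phi\le\tfrac e2\,v .
\end{equation}

\paragraph{One step.}
Fix $s\in\cS_f$ and a transition $z$ leaving $s$. Abbreviate $w=w(s)$ and
$\psi=\psi(z)$. We claim that
\begin{equation}\label{eq:step}
\one\{z\in D\}\,e^\psi\Phi(z^+)\le\tfrac12e^w\big((1+\psi-w)^2+v(z^+)\big).
\end{equation}
For $z\notin D$, the left side is read as zero and the claim is clear. For
$z\in D$, put $w'=w(z^+)$ and $y=\psi+w'-w$. By \eqref{eq:bmo}, $|\psi|\le w'$,
so $y\le2w'$. The two sides of \eqref{eq:step} equal
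\[
e^w(1-w')e^y\qquad\text{and}\qquad e^w\big((1-w')(1+y)+y^2/2\big).
\]
It remains to show that $(1-w')(e^y-1-y)\le y^2/2$. For $y\le0$, we have
$0\le e^y-1-y\le y^2/2$. For $0<y\le2w'$, the power series gives
$e^y-1-y\le y^2/(2(1-y/3))$, and $1-y/3\ge1-w'$. This proves \eqref{eq:step}.

Since $\psi$ is centered, the right side of \eqref{eq:step} has mean
$\frac12e^w((1-w)^2+v(s))=\Phi(s)$. Write $G_t=\sum_{i\le t\wedge T}\psi(z_i)$.
It follows that
\[
\one\{z_1,\dots,z_{t\wedge T}\in D\}\,e^{G_t}\Phi(s_t)
\]
is a non-negative supermartingale. By \eqref{eq:pot}, its initial value is at most
$ef/2$.

\paragraph{Stopping.}
For $x\ge0$, let $t_x$ be the first $t\ge0$ with $G_t\ge x$. Let $H$ be the event
that $t_x\le T$ and $z_1,\dots,z_{t_x}\in D$. On $H$ we have $G_{t_x}\le x+1$ by
\eqref{eq:bmo}. Moreover, $H$ contains $\cE\cap\{G_\psi>x+1\}$. Therefore
\begin{equation}\label{eq:tail}
\E\big[((G_\psi-x-1)^+)^2\one_\cE\big]
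\le\E\big[(G_\psi-G_{t_x})^2\one_H\big]
=\E[v(s_{t_x})\one_H]\le\tfrac12fe^{1-x}.
\end{equation}
The last step uses \eqref{eq:pot} and optional stopping.

At $x=\Lambda-2$, the right side is at most $p/2$. Adding the bounds for $\psi$
and $-\psi$ gives $\E[((|G_\psi|-\Lambda+1)^+)^2\mid\cE]\le1$. The first assertion
follows from the triangle inequality in $L^2$. The second follows from
\eqref{eq:tail} at $x=\Lambda-2+y$ and Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:k}}

Let $\zeta$ be the first $t\ge1$ with $z_t\notin D$, or $\infty$ if there is none.
Let $I_t^k(a)$ be the sum \eqref{eq:iterated} restricted to
$t_k\le t\wedge\zeta$, with $I_t^0(a)=a$ for a scalar $a$. Put
\[
R_t^k(a)=\max\{|I_i^k(a)|:0\le i\le t,\ i<\zeta\}.
\]
These variables are bounded by polynomials in $T$, so they have all moments. We
show that for $k\ge1$ and even $r\ge4$,
\begin{equation}\label{eq:moment}
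\|R_\infty^k(a)\|_{L^r}\le f^{1/r}\big(2r/\sqrt f\big)^k|a|.
\end{equation}

\paragraph{Remaining variance.}
Define the $(k-1)$-tensors $a^z=\sum_{\alpha\in B}a_{\,\cdot\,,\alpha}\phi_\alpha(z)$
by contracting the last index. They vanish unless $z^-\in\cS_f$, and
\[
\sum_{z^-=s}P(z)a^z=0,\qquad\sum_zn(z)|a^z|^2=|a|^2 .
\]
The increment of $M_t=I_t^k(a)$ at time $t\le\zeta\wedge T$ is
$I_{t-1}^{k-1}(a^{z_t})$, and later increments vanish. Thus $M$ is a martingale.
Set
\[
Q_t^z=R_t^{k-1}(a^z)^2,\qquad Y^2=\frac2f\sum_zn(z)Q_\infty^z .
\]
We claim that for $t\ge1$, on the event $\{t<\zeta,\ t\le T\}$,
\begin{equation}\label{eq:rem}
\E[(M_\infty-M_{t-1})^2\mid\cF_t]\le\E[Y^2\mid\cF_t].
\end{equation}
The squared increment at time $t$ is at most $Y^2/2$, because
$n(z_t)\ge h(z_t)\ge f$. The later increments contribute at most
\[
\sum_zP(z)\,\E\Big[\sum_{i\ge t}\one\{s_i=z^-\}Q_i^z\ \Big|\ \cF_t\Big]
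\le\sum_zP(z)g(z^-)\,\E[Q_\infty^z\mid\cF_t].
\]
To see this inequality, write $Q_i^z$ as $Q_t^z$ plus its subsequent non-negative
increments. A term that appears at time $j\ge t$ is $\cF_j$-measurable. It
multiplies the number of visits to $z^-$ from time $j$ on, whose conditional mean
is at most $g(z^-)$. Finally, $P(z)g(z^-)=n(z)/h(z^-)\le n(z)/f$ whenever
$a^z\ne0$. This proves \eqref{eq:rem}.

\paragraph{Moments.}
Write $R=R_\infty^k(a)$ and fix $x>0$. On $\{R>x\}$, consider the first time $t$
with $R_t^k(a)>x$. It satisfies $t<\zeta$, $t\le T$ and $|M_{t-1}|\le x$, so
$R-x\le\sup_{i\ge t}|M_i-M_{t-1}|$. Doob's conditional $L^2$ inequality and
\eqref{eq:rem} give
\[
\E\big[((R-x)^+)^2\big]\le4\,\E\big[Y^2\one\{R>x\}\big].
\]
Multiply by $x^{r-3}$ and integrate over $x>0$ to obtain
\begin{equation}\label{eq:garsia}
\E R^r\le2r(r-1)\,\E[Y^2R^{r-2}].
\end{equation}

For $k=1$, $Y^2=2|a|^2/f$ is constant, and $\E R^2\le4|a|^2$ by Doob's inequality.
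Iterating \eqref{eq:garsia} gives
\[
\E R^r\le4|a|^2\big(4r^2|a|^2/f\big)^{r/2-1}\le f\big(4r^2|a|^2/f\big)^{r/2},
\]
which is \eqref{eq:moment}. For $k>1$, apply H\"older's inequality to
\eqref{eq:garsia}, and then Minkowski's inequality:
\[
\|R\|_{L^r}^2\le2r^2\|Y\|_{L^r}^2
\le\frac{4r^2}f\sum_zn(z)\|R_\infty^{k-1}(a^z)\|_{L^r}^2 .
\]
Now \eqref{eq:moment} follows by induction on $k$.

\paragraph{Conditioning.}
On $\cE$ we have $\zeta=\infty$, so H\"older's inequality gives
\[
\E[I^k(a)^2\mid\cE]\le p^{-2/r}\|R\|_{L^r}^2\le(f/p)^{2/r}(4r^2/f)^k|a|^2 .
\]
Take $r=2\lceil\Lambda/k\rceil+2$. Then $(f/p)^{2/r}\le e^k$ and
$r\le2(\Lambda+2k)/k$. The lemma follows because $16e<44$. \qed

\section{Relative Variance of Stitched Estimators}\label{app:upper}

We generate the batch from independent \emph{stacks}. Each state $s$ has an
i.i.d.\ sequence $\omega_{s,1},\omega_{s,2},\dots$ of outgoing transitions with law
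$P$. The $i$th visit to $s$ in the batch uses $\omega_{s,i}$.

Since $\nu_s$ is geometric given that it is positive,
$\E\nu_s^2\le2n(s)^2/h(s)$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for
$y\ge0$, then gives
\begin{equation}\label{eq:visits}
\Prob\big(U_s\le(1-\vartheta)Nn(s)\big)
\le\exp\left(-\frac{\vartheta^2Nn(s)^2}{2\E\nu_s^2}\right)
\le e^{-\vartheta^2Nh(s)/4}\qquad(0<\vartheta<1).
\end{equation}

\subsection{Proof of Theorem~\ref{th:upper}}

Let $\vartheta=\eta/8$, $\mu_2=\E[|X|^2\mid\cE]$ and
$\mu_4=\E[|X|^4\mid\cE]^{1/2}$. Note that $\log(1/p)\le\Lambda+\log(1/f)$. For
$C_0$ large enough, \eqref{eq:batch} therefore implies
\begin{equation}\label{eq:small}
fN\ge\frac1\vartheta,\qquad
|\cS|^{1/2}e^{-\vartheta^2fN/8}\le\frac{\vartheta^2p^2}{fN},\qquad
2^{-fN/5000}\le\frac{\vartheta p}{fN}.
\end{equation}
For $s\in\cS_f$ put $m_s=\lfloor(1-\vartheta)Nn(s)\rfloor$ and
$l_s=\lfloor m_s/2\rfloor$. Since $n(s)\ge f$,
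\[
m_s\ge(1-2\vartheta)Nn(s),\qquad m_s/2\ge Nn(s)/3,\qquad l_s\ge Nn(s)/4 .
\]
Define
\[
X'=X(\tau_1)\,\one\{\nu_s(\tau_1)\le l_s\text{ for all }s\in\cS_f\}.
\]
This is a function of the first $l_s$ entries of the stacks $s\in\cS_f$: if
$\tau_1$ needs any other entry, then $X'=0$. Let $\Pi$ be the group that permutes
the first $m_s$ entries within each of these stacks, and let $Z$ be the average of
$X'$ over $\Pi$. We first compare $\widetilde X$ with $Z$, and then bound
$\Var(Z)$.

\paragraph{Permutations preserve the counts.}
Let $\Gamma=\{U_s>m_s\text{ for all }s\in\cS_f\}$. On $\Gamma$, an element of
$\Pi$ rearranges only entries that the batch consumed, and it fixes the last
consumed entry of each stack. We show that the $N$ episodes generated from the
permuted stacks consume exactly the same entries.

Among the consumed entries, as many leave each state as enter it, if we count the
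$N$ starts as entering $s_0$. The new run therefore never needs an additional
entry. It completes $N$ episodes, and so uses all $N$ consumed entries that lead
to $\dagger$.

Suppose that it leaves some consumed entry of stack $s$ unused. Then the last
consumed entry of that stack is unused, so its target $s'$ is not $\dagger$. By
the balance at $s'$, stack $s'$ also has an unused consumed entry. Repeating the
argument, we follow last exits forever. This is impossible, because along such a
path the times of the last exits in the original run strictly increase.

Hence $\Gamma$ is $\Pi$-invariant, and so is $U$ on $\Gamma$. Since $\Pi$ preserves
the law of the stacks, $\E[(X'-Z)\one_\Gamma\mid U]=0$. Therefore
\[
\widetilde X=\E[Z\mid U]+\E[(X'-Z)\one_{\Gamma^c}\mid U]+\E[X(\tau_1)-X'\mid U].
\]
Averaging over $\Pi$ is an orthogonal projection that commutes with multiplication
by $\one_{\Gamma^c}$. Consequently
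\[
\Var(\widetilde X)^{1/2}\le\Var(Z)^{1/2}+\|X'\one_{\Gamma^c}\|_{L^2}
+\|X(\tau_1)-X'\|_{L^2}.
\]
For any event $H$, Cauchy--Schwarz gives
$\E[|X(\tau_1)|^2\one_H]\le\mu_4\Prob(H)^{1/2}$. By \eqref{eq:visits},
$\Prob(\Gamma^c)\le|\cS|e^{-\vartheta^2fN/4}$. Also
$\Prob(\nu_s>l_s)\le e^{-l_s/g(s)}\le e^{-fN/4}$ for $s\in\cS_f$. Using
\eqref{eq:small}, we obtain
\begin{equation}\label{eq:compare}
\Var(\widetilde X)^{1/2}\le\Var(Z)^{1/2}+2\vartheta p\sqrt{\mu_4/(fN)}.
\end{equation}

\paragraph{Orthogonal expansion.}
To bound $\Var(Z)$ we may take $X$ scalar and sum over coordinates afterwards.
The functions $\sqrt{n(s)}\,\phi_\alpha(\omega_{s,i})$, $\alpha\in B_s$, together
with the constant $1$, are an orthonormal basis for functions of $\omega_{s,i}$.
Their products over $s\in\cS_f$ and $i\le m_s$ form an orthonormal basis of
\emph{monomials}.

The \emph{type} $j\in\mathbb N_0^B$ of a monomial counts the entries that carry
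each index $\alpha$. Write $j(s)=\sum_{\alpha\in B_s}j_\alpha$,
$|j|=\sum_\alpha j_\alpha$ and $j!=\prod_\alpha j_\alpha!$. The group $\Pi$ acts
transitively on the monomials of type $j$, whose number is
\[
L_j=\frac1{j!}\prod_{s\in\cS_f}m_s(m_s-1)\cdots(m_s-j(s)+1).
\]
Let $c_j$ be the sum of the coefficients of $X'$ on these monomials. In $Z$, each
of them has coefficient $c_j/L_j$. Thus
\[
\Var(Z)=\sum_{k\ge1}W_k,\qquad W_k=\sum_{|j|=k}\frac{c_j^2}{L_j}.
\]
Only monomials in the first $l_s$ entries of each stack occur in $X'$. We may
therefore restrict to types with $j(s)\le l_s$ for all $s$, and at most
$2^{-|j|}L_j$ monomials of type $j$ contribute to $c_j$. Put $k_0=fN/5000$.
Cauchy--Schwarz, Parseval's identity and \eqref{eq:small} give
\begin{equation}\label{eq:high}
\sum_{k>k_0}W_k\le2^{-k_0}\E X^2\le\vartheta\,\frac{p^2\mu_2}{fN}.
\end{equation}

\paragraph{Low degrees.}
Given $\tau_1$, the entries it did not use are still independent with their
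original laws. A monomial involving any of them has conditional mean zero. When
$X'\ne0$, the remaining monomials of degree $k$ correspond to choices of times
$t_1<\dots<t_k$ in $\tau_1$ and of a basis index at the source of each $z_{t_i}$.
Hence, for $|j|=k$,
\[
c_j=\prod_sn(s)^{j(s)/2}\sum_{\alpha\in B^k\text{ of type }j}A_\alpha,\qquad
A_\alpha=\E\Big[X'\sum_{t_1<\dots<t_k}\prod_{i=1}^k\phi_{\alpha_i}(z_{t_i})\Big].
\]
There are $k!/j!$ sequences $\alpha$ of type $j$, and
$L_j\ge\prod_s(Nn(s)/3)^{j(s)}/j!$. Cauchy--Schwarz gives
$W_k\le k!\,(3/N)^k|A|^2$. Moreover,
\[
|A|^2=\E[X'I^k(A)]\le p\sqrt{\mu_2}\;\E[I^k(A)^2\mid\cE]^{1/2}.
\]
Lemma~\ref{lem:k} and $k!\le k^k$ now yield
\[
W_k\le p^2\mu_2\,\rho_k^k,\qquad\rho_k=\frac{132(\Lambda+2k)^2}{kfN}.
\]
For $k\le k_0$ and $C_0$ large, $\rho_k\le(264\Lambda^2+1056k)/(fN)\le1/2$. We also
have $\rho_k\le1188k\Lambda^2/(fN)$. Enlarging $C_0$ if necessary,
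\begin{equation}\label{eq:mid}
\sum_{2\le k\le k_0}W_k
\le p^2\mu_2\left(\frac{1188\Lambda^2}{fN}\right)^2\sum_{k\ge2}k^22^{2-k}
\le\vartheta\,p^2\mu_2\frac{\Lambda^2}{fN}.
\end{equation}
For $k=1$ we use the exact value $L_j=m_s$ and apply \eqref{eq:dual} to $X'$:
\begin{equation}\label{eq:first}
W_1\le\frac{p^2\mu_2\Lambda^2}{(1-2\vartheta)fN}.
\end{equation}

\paragraph{Combining the bounds.}
Since $\vartheta\le1/8$, inequalities \eqref{eq:high}--\eqref{eq:first} give
$\Var(Z)\le(1+5\vartheta)p^2\mu_2\Lambda^2/(fN)$. Insert this in
\eqref{eq:compare}, and use $\Lambda\ge3$ and $\mu_2\le\mu_4$:
\[
\Var(\widetilde X)\le\frac{p^2\Lambda^2}{fN}
\Big(\sqrt{(1+5\vartheta)\mu_2}+\vartheta\sqrt{\mu_4}\Big)^2
\le\frac{p^2\Lambda^2}{fN}\,(\mu_2+8\vartheta\mu_4).
\]
Dividing by $|\E X|^2=p^2|\E[X\mid\cE]|^2$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:plugin}}

Once every state has been visited, $\xi=\widehat P/P-1$ is centered and
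\begin{equation}\label{eq:ratio}
\widehat X=\E_\tau\Big[X(\tau)\prod_{t=1}^T(1+\xi(z_t))\Big],
\end{equation}
where $\tau$ is a fresh episode. Since $T$ has exponential tails, the right side
is differentiable in $\xi$ near zero. Its derivative at zero is
$\xi\mapsto\E_\tau[XG_\xi]$.

For $\alpha\in B_s$, the coordinate of $\xi$ along $\phi_\alpha$ is
$(n(s)/U_s)\sum_iG_{\phi_\alpha}(\tau_i)$. The variables $G_{\phi_\alpha}$ have
mean zero and are orthonormal, and $U_s/N\to n(s)$. The coordinates of
$\sqrt N\xi$ therefore converge jointly to independent standard normals. The delta
method gives the Gaussian limit, with
\[
V=|\E X|^{-2}\sum_\alpha\big|\E[XG_{\phi_\alpha}]\big|^2 .
\]
Part (i) follows from \eqref{eq:dual}.

For (ii), let $\cE_i=\cE\cap\{2^{-i}\le F<2^{1-i}\}$ and $p_i=\Prob(\cE_i)$ for
$i\ge0$, omitting empty sets. Each $\cE_i$ is $2^{-i}$-dense. For centered $\psi$
with $\|\psi\|\le1$, Lemma~\ref{lem:one} gives
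\[
\E[FG_\psi^2\one_\cE]
\le2\sum_ip_i\Big(3+\log\frac1p+\log_+\frac{2^{-i}p}{p_i}\Big)^2
\le2p\Big(3+\log\frac1p+\sqrt2\Big)^2 .
\]
The last step uses Minkowski's inequality and $(\log_+y)^2\le y$. Now apply
$(\E[G_\psi\one_\cE])^2\le\E[\one_\cE/F]\,\E[FG_\psi^2\one_\cE]$, take the
supremum over $\psi$, and divide by $p^2$. \qed

\subsection{Proof of Theorem~\ref{th:fixed}}

\paragraph{Error of the kernel.}
Let $J=\log(3d/\delta)$. The hypothesis gives $fN\ge24J$. By \eqref{eq:visits},
each state has $U_s>Nn(s)/2$ except with probability $e^{-J}$.

The proportion of $z$ among the first $m$ entries of its stack is a reverse
martingale in $m$. By Doob's maximal inequality, the Chernoff bound at
$m_0=\lceil Nn(z^-)/2\rceil$ holds uniformly over $m\ge m_0$. That is, for
$0<y\le1$, the probability that this proportion differs from $P(z)$ by more than
$yP(z)$ for some $m\ge m_0$ is at most $2\exp(-y^2Nn(z)/6)$.

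Take $y^2=6J/(Nn(z))\le1/4$ and note that $|\cS|\le d$. With probability at least
$1-3de^{-J}=1-\delta$, the centered function $\xi=\widehat P/P-1$ satisfies
\[
\max_z|\xi(z)|\le\tfrac12,\qquad\|\xi\|^2\le6dJ/N=\Delta^2f .
\]
Fix such a batch and any nonempty $\cE$. The remaining expectations are over a
fresh episode. The set $\cE$ is $f$-dense, and Lemma~\ref{lem:one} applies to
$\xi/\Delta$.

\paragraph{Upper bound.}
By \eqref{eq:ratio} and the tail bound in Lemma~\ref{lem:one},
\[
\widehat\Prob(\cE)/p\le\E[e^{G_\xi}\mid\cE]
\le\frac{e^{\Delta\Lambda}}{1-\Delta}\le e^{2\Delta\Lambda}.
\]

\paragraph{Lower bound.}
For an integer $i\ge0$, we have $\E(\nu_z-i)^+=n(z)(1-1/g(z))^i$. Taking
$i=\lceil g(z)\log_+(h(z)/p)\rceil$ gives
\[
\E[\nu_z\mid\cE]\le i+\frac{\E(\nu_z-i)^+}p
\le\frac{n(z)}{h(z)}\Big(2+\log_+\frac fp+\log\frac{h(z)}f\Big)
\le\frac{\Lambda\,n(z)}f .
\]
Jensen's inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ now give
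\[
\log\frac{\widehat\Prob(\cE)}p
\ge\E[G_\xi\mid\cE]-\sum_z\xi(z)^2\,\E[\nu_z\mid\cE]
\ge-\Delta\Lambda-\Delta^2\Lambda\ge-2\Delta\Lambda .
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:cert}}

Write $p=\Prob(C>\ell)$ and $\hat p=\widehat\Prob(C>\ell)$. Since $f\le1$, the
event of Theorem~\ref{th:fixed} implies
\[
e^{-6\Delta}p^{1+2\Delta}\le\hat p\le e^{6\Delta}p^{1-2\Delta}
\]
for every $\ell$. This also holds when $p=0$, because then $\hat p=0$. The left
inequality shows that acceptance implies $p\le\varepsilon$. For $\Delta\le1/4$, we
have $24\Delta(1-2\Delta)\ge12\Delta$ and $(1+8\Delta)(1-2\Delta)\ge1+2\Delta$. The
right inequality then gives the other implication. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{Part (i).}
Let $L=\log(f/p)$. For a large integer $\ell$, set $u=L/\ell$, $\lambda=e^{-u}$ and
$b=f/\lambda<1$. By \eqref{eq:ice}, the violation event is $f$-dense and has
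probability $p$.

Now vary $u$ with $b$ and $\ell$ fixed. The score equals $1-b$ on every violating
episode, so the statistics in \eqref{eq:four} have means
\[
p,\qquad\frac p{1-\lambda},\qquad(1-b)p,\qquad\frac{(1-b)p}{1-\lambda}.
\]
Each mean $m(u)$ satisfies $|m'(u)|/m(u)\ge\ell+1$.

The inequality of \citet{chapman} states that an unbiased estimator has variance
at $u$ of at least $(m(u')-m(u))^2/\chi^2$, where $\chi^2$ is the chi-square
divergence of the law of the data at $u'$ from its law at $u$. For one episode and
$\lambda'=e^{-u'}$ near $\lambda$, summing a geometric series shows that this
divergence is
\[
\frac{b(\lambda-\lambda')^2}{(1-\lambda)(\lambda-\lambda'^2)}
=(1+o(1))\,\frac{f\,(u'-u)^2}{(1-\lambda)^2}\qquad(u'\to u).
\]
The quantity $1+\chi^2$ is multiplicative over independent episodes. Letting
$u'\to u$ gives
\[
\kappa^2\ge\frac{(\ell+1)^2(1-\lambda)^2}{fN}.
\]
The numerator does not depend on $N$ and tends to $L^2$ as $\ell\to\infty$.

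\paragraph{Part (ii).}
Let $b=2f$ and $a=(2fN)^{-1/2}\le1$. Consider the two ice patches with
\[
u=\frac{\log(2f/\varepsilon)}{\ell+1},\qquad u'=(1+a)u,
\]
where $\ell$ is so large that $e^{-u'}\ge1/2$. In both, all four transitions have
frequency at least $f$. Their violation probabilities are $\varepsilon$ and
$\varepsilon(\varepsilon/(2f))^a$. The logarithms of these differ by
$a\log(2f/\varepsilon)$, which is at least $\frac a2\log(2f/p)$ for either value of
$p$.

Given that the agent enters the ice, the number of slips follows an exponential
family with natural parameter $-u$ and variance $1/(4\sinh^2(u/2))\le u^{-2}$. The
Kullback--Leibler divergence between the two conditional laws is therefore at most
$(u'-u)^2/(2u^2)=a^2/2$. For the whole batch it is at most $Nba^2/2=1/2$.

By Pinsker's inequality, the two batch laws are within total variation distance
$1/2$. On at least one of the two models, $\log\hat p$ thus misses $\log p$ by at
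least half the gap with probability at least $1/4$. Half the gap is at least
$\frac a4\log(2f/p)\ge\log(f/p)/(6\sqrt{fN})$. \qed

\end{document}
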